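# ACTIVE INDEX SETS AND TILT STABILITY OF MAX FUNCTIONS: TWO UNDECIDABLE REALIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the max of finitely many $\mathcal C^2$ functions, Poliquin and Rockafellar computed the proto-derivative of the subgradient mapping from gradients and Hessians at one point. They thereby avoided the collections of active index sets in a formula of Auslender and Cominetti. We ask which collections are compatible with prescribed gradients and Hessians. A single index set can be tested by linear programming, but for whole collections there is no algorithm, even in three variables. The same obstruction affects the stability of minimizers. No algorithm decides whether prescribed rational gradients and Hessians in seven variables belong to $\mathcal C^2$ functions whose max has a tilt-stable minimum. This extends to Taylor polynomials of order $r$ and $\mathcal C^s$ functions in $7+s-r$ variables, for $2\le r\le s<\infty$. With one more variable it extends to nonlinear programs under the Mangasarian–Fromovitz constraint qualification. The number of functions is unrestricted throughout.

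**Keywords.** Proto-derivatives, max functions, active sets, tilt stability, pointbased conditions, undecidability.

## 1. Introduction

A *max function* has the form $f=\max\{f_1,\dots,f_m\}$, where the *pieces* $f_i$ are $\mathcal C^2$ on an open subset of $\mathbb R^n$. A piece is *active* at $x$ if $f_i(x)=f(x)$, and $I(x)$ denotes the set of active indices. The subgradient set $\partial f(x)$ is the convex hull of the active gradients. For $v\in\partial f(x)$ put

$$
\begin{aligned}
Y(x,v)&=\Big\{y\ge0\ \Big|\ y_i=0\text{ for }i\notin I(x),\ \textstyle\sum y_i=1,\ \sum y_i\nabla f_i(x)=v\Big\},\\
\Xi(x,v)&=\big\{\xi\ \big|\ \langle\nabla f_i(x)-v,\xi\rangle\le0\text{ for all }i\in I(x)\big\}.
\end{aligned}
$$

The *second epi-derivative* $f''_{x,v}$ is the epigraphical limit of $[f(x+t\xi)-f(x)-t\langle v,\xi\rangle]/\frac12t^2$ as $t\searrow0$. The *proto-derivative* $(\partial f)'_{x,v}$ is the graphical limit of $[\partial f(x+t\xi)-v]/t$. Poliquin and Rockafellar [1, Theorem 2] proved that both exist with domain $\Xi(x,v)$, and that on this cone

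$$
\begin{aligned}
f''_{x,v}(\xi)&=\max_{y\in Y(x,v)}\textstyle\sum y_i\langle\xi,\nabla^2f_i(x)\xi\rangle,\\
(\partial f)'_{x,v}(\xi)&=\big\{\textstyle\sum y_i\nabla^2f_i(x)\xi\ \big|\ y\text{ attains this maximum}\big\}+N_{\Xi(x,v)}(\xi).
\end{aligned}\tag{1.1}
$$

An earlier formula of Auslender and Cominetti [2] gives the same set as a union over the collection

$$
\begin{aligned}
S(x,v,\xi)=\big\{J\subset I(x)\ \big|\ &v\in\operatorname{co}\{\nabla f_i(x)\mid i\in J\},\text{ and}\\
&J=I(x+t_k\xi_k)\text{ along some sequences }t_k\searrow0,\ \xi_k\to\xi\big\}.
\end{aligned}
$$

The difficulty of identifying this collection is pointed out in [1, Section 3]. Since the union depends only on the gradients and Hessians at $x$, it is natural to ask what these derivatives say about the collection itself.

By *data of order $r$* we mean a finite list of rational polynomials $P_i$ of degree at most $r$ that vanish at the origin. For $s\ge r$, a *$\mathcal C^s$ realization* is a list of $\mathcal C^s$ functions $f_i$, defined near the origin, whose Taylor polynomials of order $r$ there are the $P_i$. Our question is which collections $S(0,v,\xi)$ occur among the realizations of given second-order data. In Section 2 we characterize the individual index sets that can occur, and we show that the question for collections is undecidable in $\mathbb R^3$.

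Active sets depend on how $f$ is represented, but the obstruction also affects properties of $f$ itself. Let

$$M_\delta(v)=\operatorname*{argmin}_{|x|\le\delta}\ \{f(x)-\langle v,x\rangle\},$$

and consider the following three properties.

**(T)** For some $\delta>0$, $M_\delta$ is single-valued and Lipschitz continuous near $v=0$, with $M_\delta(0)=0$.

**(U)** For some $\delta>0$, $M_\delta$ is single-valued near $v=0$, with $M_\delta(0)=0$.

**(D)** $0\in\partial f(0)$, and $f''_{x,v}\ge0$ for all $(x,v)\in\operatorname{gph}\partial f$ near $(0,0)$.

Property (T) is *tilt stability* [3]. By (1.1), property (D) says that the nearby proto-derivatives are positive semidefinite.

Gfrerer and Mordukhovich [4] found a second-order sufficient condition for tilt stability in nonlinear programming that is *pointbased*, meaning that it uses derivatives at the minimizer only. They showed that it cannot be improved, and that second-order data sometimes leave tilt stability open. The best pointbased *necessary* condition would say exactly when the data have at least one tilt-stable realization. In Section 3 we prove that no algorithm evaluates this condition, for data of order $r$ and $\mathcal C^s$ realizations in $7+s-r$ variables, where $2\le r\le s<\infty$. The same holds for (U) and (D). Earlier results, and the sources of the method, are discussed in Section 4.

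## 2. Active Index Sets

We begin with one index set at a time.

**Proposition 1.** *Given data of order 2 and vectors $v$ and $\xi\ne0$, let $a_i=\nabla P_i(0)$ and $\mu_i=\frac12\langle\xi,\nabla^2P_i(0)\xi\rangle$. Let $I_\xi$ be the set of indices maximizing $\langle a_i,\xi\rangle$. An index set $J$ belongs to $S(0,v,\xi)$ for some $\mathcal C^2$ realization if and only if $v\in\operatorname{co}\{a_i\mid i\in J\}$ and*

$$J\subset\operatorname*{argmax}_{i\in I_\xi}\ \{\langle a_i,\zeta\rangle+\mu_i\}\quad\text{for some }\zeta\in\mathbb R^n.\tag{2.1}$$

*In that case polynomials of degree at most 4 suffice.*

**Proof.** Suppose $J=I(t_k\xi_k)$ with $t_k\searrow0$ and $\xi_k\to\xi$. First-order expansion gives $J\subset I_\xi$. With $\zeta_k=(\xi_k-\xi)/t_k$ we have

$$f_i(t_k\xi_k)=t_k\langle a_i,\xi\rangle+t_k^2\big[\langle a_i,\zeta_k\rangle+\mu_i+o(1)\big].$$

Hence $(\mu_i)$ is a limit of vectors for which (2.1) holds. Those vectors form a projection of a polyhedral cone, which is closed. This proves necessity.

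Conversely, let $\zeta$ satisfy (2.1). Adding a multiple of $\xi$, we may assume $\zeta\perp\xi$. Let $\rho_i(t)$ be the sum of the terms of degrees 3 and 4 in $P_i(t\xi+t^2\zeta)$, and let $\tau(x)=\langle x,\xi\rangle/|\xi|^2$. Take $f_i=P_i-\rho_i(\tau)$ for $i\in J$, and $f_i=P_i-\rho_i(\tau)-\tau^3$ otherwise. Then $I(t\xi+t^2\zeta)=J$ for small $t>0$. □

To treat collections we label the pieces by points of a polyhedron with a complicated fundamental group. With Section 3 in mind, we place the polyhedron in the five-dimensional space $E$ of symmetric $3\times3$ matrices of trace zero, with the spectral norm. Because the eigenvalues sum to zero,

$$\lambda_{\min}(A)\le-\tfrac12\|A\|\quad\text{for }A\in E.\tag{2.2}$$

Let $\gamma$ be a closed edge path in a simplicial complex $K\subset E$, parametrized over $\mathbb R/2\pi\mathbb Z$ linearly on each edge and with equal time for each edge. Define an even mapping $\phi:\mathbb R^2\setminus\{0\}\to K$ by

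$$\phi(\rho\cos\theta,\rho\sin\theta)=\gamma(2\theta).$$

Call the loop $\gamma$ *fillable* if the restriction of $\phi$ to a circle about the origin is null-homotopic in $K$.

**Lemma 1.** *There is a finite two-dimensional simplicial complex $K\subset E$ with rational vertices such that $K$ is a retract of its closed 8-neighborhood and the nonfillable loops in $K$ are not recursively enumerable.*

**Proof.** By the Novikov–Boone theorem [5, Chapter 12], there is a finitely presented group $\Gamma$ for which no algorithm decides whether a word $W$ equals 1. The words equal to 1 can be enumerated, so the others cannot. In the free product $\Gamma*\langle a\rangle$ with an infinite cyclic group, $(WaW^{-1}a^{-1})^2=1$ if and only if $W=1$.

Triangulate a presentation complex of this free product. From $W$ one can compute a loop representing $WaW^{-1}a^{-1}$, and this loop is fillable exactly when $W=1$.

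Place the vertices at distinct rational points of the moment curve in $E\cong\mathbb R^5$. Any six of them are affinely independent, so the complex is embedded. A compact polyhedron is a retract of some neighborhood, and dilation by a large integer completes the proof. □

We fix this $K$. From a loop $\gamma$ we compute quadratic forms $q_1,\dots,q_p$ on $\mathbb R^2$ and rational *labels* $A_1,\dots,A_p\in K$. The indices are of two kinds.

For an *inner* index, $q_j=0$. The inner labels are chosen so that every point of $K$ is at distance less than $\frac12$ from one of them.

For an *outer* index, $q_j(u)=\langle e_j,u\rangle^2$ with $e_j$ a rational unit vector, and $A_j$ is within $\frac14$ of $\phi(e_j)$. We include $(1,0)$ and $(0,1)$ among the $e_j$, so that $q=\max_jq_j$ satisfies

$$\tfrac12|u|^2\le q(u)\le|u|^2.\tag{2.3}$$

We take the $e_j$ so dense that $\|\phi(e_j)-\phi(u)\|<\frac14$ whenever $u\neq0$ and $q_j(u)=q(u)$. This can be done effectively, since $\phi$ is even and has a computable Lipschitz bound on the unit circle. By compactness there is then an $\varepsilon>0$ such that

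$$u\ne0,\quad q_j(u)\ge q(u)-\varepsilon|u|^2\quad\Longrightarrow\quad j\text{ is outer and }\|A_j-\phi(u)\|<\tfrac12.\tag{2.4}$$

**Lemma 2.** (a) *If $\gamma$ is fillable, there is a continuous $\Phi:\mathbb R^2\to K$ equal to $\phi$ on $\{|\eta|\ge\frac12\}$. There are also compactly supported $\mathcal C^\infty$ functions $g_j:\mathbb R^2\to[0,1]$, zero for outer $j$, such that $\max_jg_j=1$ on $\{|\eta|\le2\}$ and*

$$g_j(\eta)>0\quad\Longrightarrow\quad\|A_j-\Phi(\eta)\|<\tfrac12.\tag{2.5}$$

(b) *Suppose a closed disk centered at the origin is the union of closed sets $C_1,\dots,C_p$. Suppose that $\|A_i-A_j\|\le8$ whenever $C_i$ meets $C_j$, and that $\|A_j-\phi(\eta)\|<\frac12$ whenever $\eta\in C_j$ lies on the boundary circle. Then $\gamma$ is fillable.*

**Proof.** (a) A null-homotopy defines $\Phi$ on $\{|\eta|\le\frac12\}$. The open sets $\{\eta\mid\|A_j-\Phi(\eta)\|<\frac12\}$, for inner $j$, cover the plane. Choose compact subsets of them that cover $\{|\eta|\le2\}$, and let the $g_j$ be corresponding bump functions.

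(b) Discard the empty $C_j$, and take $\rho>0$ smaller than the distance between any two disjoint ones. Put

$$\psi_j=\max\{0,\rho-\operatorname{dist}(\cdot,C_j)\},\qquad\Psi=\textstyle\sum\psi_jA_j\big/\sum\psi_j.$$

If $\eta\in C_j$ and $\psi_i(\eta)>0$, then $C_i$ meets $C_j$. Hence $\|\Psi(\eta)-A_j\|\le8$ on $C_j$. For $\eta\in C_j$ on the boundary circle, the whole segment from $\Psi(\eta)$ to $\phi(\eta)$ lies within distance 8 of $A_j$. So on that circle $\phi$ is null-homotopic in the 8-neighborhood of $K$. Now apply the retraction. □

**Theorem 1.** *For a loop $\gamma$, consider the second-order data*

$$P_j(x)=|x|^2+q_j(u),\qquad x=(t,u)\in\mathbb R\times\mathbb R^2.$$

*Let $\xi=(1,0,0)$, and let $\mathcal S_\gamma$ consist of the index sets $J$ with $\|A_i-A_j\|<1$ for all $i,j\in J$. The following are equivalent:*

(a) *$\gamma$ is fillable;*

(b) *$S(0,0,\xi)\subset\mathcal S_\gamma$ for some polynomial realization;*

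(c) *$S(0,0,\xi)\subset\mathcal S_\gamma$ for some $\mathcal C^2$ realization.*

*Consequently no algorithm decides, given second-order data on $\mathbb R^3$ and a collection $\mathcal S$, whether $S(0,0,\xi)=\mathcal S$ for some $\mathcal C^2$ realization. The same holds for polynomial realizations.*

**Proof.** Assume (a). For inner $j$ choose a polynomial $\pi_j$ with $|\pi_j-g_j|<\frac12$ on $\{|\eta|\le2\}$. With $N=5+2\max_j\deg\pi_j$, set

$$f_j=P_j-t^4\quad(j\text{ outer}),\qquad f_j=P_j+t^N\pi_j(u/t^2)\quad(j\text{ inner}).$$

The last term is a polynomial divisible by $t^5$. Let $x$ be near the origin with $t>0$, and put $\eta=u/t^2$. Then $(f_j-|x|^2)/t^4$ equals $q_j(\eta)-1$ for outer $j$ and is $O(t)$ for inner $j$.

If an outer $j$ is active, then $q_j(\eta)=q(\eta)\ge1-O(t)$. Thus $|\eta|\ge\frac12$, and (2.4) applies. If an inner $j$ is active, then $q(\eta)\le1+O(t)$, so $|\eta|\le2$. Moreover $\pi_j(\eta)=\max_i\pi_i(\eta)>\frac12$, so $g_j(\eta)>0$ and (2.5) applies. In both cases $\|A_j-\Phi(\eta)\|<\frac12$. Hence $I(x)\in\mathcal S_\gamma$, which proves (b). Clearly (b) implies (c).

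Assume (c). All gradients vanish at the origin and there are only finitely many index sets. So there is a $\rho>0$ such that $I(t,t\eta)\in S(0,0,\xi)$ whenever $0<t\le\rho$ and $|\eta|\le\rho$. As $t\searrow0$,

$$f_j(t,t\eta)/t^2\to1+|\eta|^2+q_j(\eta)\quad\text{uniformly for }|\eta|\le\rho.$$

By (2.4), for small $t$ the subsets $C_j=\{\eta\mid j\in I(t,t\eta)\}$ of this disk satisfy the hypotheses of Lemma 2(b). This gives (a).

An algorithm for the equality problem, applied to every subcollection of $\mathcal S_\gamma$, would decide fillability, contrary to Lemma 1. □

In contrast with the bound 4 in Proposition 1, no computable function of $\gamma$ bounds the degree needed in (b). Indeed, for a fixed degree, (b) is a first-order sentence over the reals, and such sentences are decidable by Tarski's theorem [6].

## 3. Tilt Stability

In Theorem 1 the admissible index sets were prescribed separately from the data. We now build them into the Hessians. Two facts about max functions will be needed.

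**Lemma 3.** *For any max function, (T) implies (U), and (U) implies (D).*

**Proof.** The first implication is trivial. Under (U), the mapping $M=M_\delta$ has closed graph and bounded range, so it is continuous on an open neighborhood $V$ of $0$. Choose $\rho$ and an open ball $B\subset\{|x|<\delta\}$ about $0$ on which $\tilde f=f+\frac\rho2|\cdot|^2$ is strictly convex. Shrink $V$ so that $M(V)\subset B$. Then

$$H(v):=v+\rho M(v)\in\partial\tilde f(M(v))\quad\text{for }v\in V.$$

Distinct points of $B$ have disjoint subgradient sets for $\tilde f$, so $H$ is injective. By invariance of domain, $H(V)$ is a neighborhood of $0$.

For $(x,v)\in\operatorname{gph}\partial f$ near $(0,0)$ we therefore have $v+\rho x=H(v')$ with $v'\in V$. This forces $x=M(v')$ and $v=v'$. Thus $x$ locally minimizes $f-\langle v,\cdot\rangle$, and $f''_{x,v}\ge0$. □

**Lemma 4.** *Let the pieces $\varphi_1,\varphi_2$ be active at $x$, and let $d_\theta=d+\theta d'$ for $|\theta|\le\frac12$. Suppose that*

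(i) *$\langle\nabla(\varphi_1-\varphi_2)(x),d_\theta\rangle$ has strictly opposite signs at $\theta=\pm\frac12$;*

(ii) *for every other piece $\varphi$ active at $x$, some convex combination $\psi$ of $\varphi_1,\varphi_2$ satisfies $\langle\nabla(\psi-\varphi)(x),d_\theta\rangle>0$ for all $|\theta|\le\frac12$.*

*Then there are points arbitrarily near $x$ where the active pieces are exactly $\varphi_1$ and $\varphi_2$.*

**Proof.** For small $\tau>0$, (i) and the intermediate value theorem give a $\theta$ with $\varphi_1=\varphi_2$ at $x+\tau d_\theta$. By (ii), their common value there exceeds the value of every other piece that was active at $x$. The remaining pieces stay inactive by continuity. □

Fix integers $2\le r\le s$. We use the $n=7+s-r$ variables

$$x=(t,u,w,z),\qquad t,w\in\mathbb R,\quad u\in\mathbb R^2,\quad z=(z_r,\dots,z_{s+2}),$$

and write $\hat z=(z_s,z_{s+1},z_{s+2})$. Given $\gamma$, put $b_j=q_j(u)-t^2$ for outer $j$ and $b_j=0$ for inner $j$. With $\kappa=1/(10p^2)$, define

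$$
\begin{gathered}
G=3t^2+|u|^2+w^2+|z|^2,\qquad\beta=\max_jb_j=\max\{q(u)-t^2,0\},\\
c_j^+=\kappa(2j,0,-j^2),\qquad c_j^-=\kappa(0,2j,-j^2),\qquad R_j^\pm=t\langle c_j^\pm,\hat z\rangle\pm\langle\hat z,A_j\hat z\rangle.
\end{gathered}
$$

Our data of order $r$ are

$$
\begin{aligned}
P_j^\pm&=G\pm w+b_j+R_j^\pm&&(1\le j\le p),\\
Q_r^\pm&=G\pm z_r-t^r,\\
Q_l^\pm&=G\pm z_l+tz_{l-1}-2w^2&&(r<l\le s+2),\\
Q_0&=G-t.
\end{aligned}\tag{3.1}
$$

The corresponding pieces of a realization are denoted by $f_j^\pm$, $h_l^\pm$ and $h_0$. Since $|c_j^\pm|\le\frac14$ and $b_j\ge-t^2$, we have

$$\tfrac12(P_i^++P_j^-)\ge G-t^2-\tfrac14|t||z|-\tfrac12|z|^2\ge\tfrac14|x|^2\quad\text{if }\|A_i-A_j\|\le1.\tag{3.2}$$

Thus two close labels produce positive curvature, while by (2.2) two distant labels produce negative curvature in $\hat z$. The vectors $c_j^\pm$ serve to break ties. The polynomials $Q$ confine $\hat z$ to a region so thin that higher-order terms can select the active labels.

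**Theorem 2.** *Let $2\le r\le s<\infty$ and let $\gamma$ be a loop in $K$. Every $\mathcal C^r$ realization of (3.1) satisfies $f(x)\ge\frac18|x|^2$ near the origin, and the following are equivalent:*

(a) *$\gamma$ is fillable;*

(b) *some $\mathcal C^s$ realization has property (T);*

(c) *some $\mathcal C^r$ realization has property (D).*

*The realization by the polynomials (3.1) themselves never has property (D).*

**Proof.** The growth estimate follows from (3.2) with $i=j$. Lemma 3 shows that (b) implies (c).

*Proof that (a) implies (b).* Take $\Phi$ and $g_j$ from Lemma 2(a), and set

$$\chi_j(t,u)=|t|^{s+1/2}g_j(u/t)\quad(t\neq0),\qquad\chi_j(0,u)=0.$$

Because $g_j$ has compact support, $\chi_j$ is $\mathcal C^\infty$ away from $(0,0)$. It is positively homogeneous of degree $s+\frac12$. So it is $\mathcal C^s$, and its derivatives through order $s$ vanish at the origin. We use the realization

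$$f_j^\pm=P_j^\pm+\chi_j,\qquad h_l^\pm=Q_l^\pm-2^{l-r-1}t^l\ \ (l>r),\qquad h_r^\pm=Q_r^\pm,\qquad h_0=Q_0.$$

We claim that at every $x\ne0$ sufficiently near the origin:

(A) $h_l^+$ and $h_l^-$ are not both active, for any $l$;

(B) if $f_i^+$ and $f_j^-$ are both active, then $\|A_i-A_j\|<1$.

In proving these claims, $o$ and $O$ refer to $x\to0$. Put $\lambda=f(x)-G(x)$ and $\sigma=\beta+|t|^{s+1/2}$. Then

$$\tfrac12\sigma\le\max_j(b_j+\chi_j)\le\sigma.\tag{3.3}$$

Indeed, the maximum is at least $\beta$. It is also at least $|t|^{s+1/2}$: if $|u|\le2|t|$ this follows from $\max_jg_j=1$, and otherwise (2.3) gives $\beta\ge t^2$.

The inequalities $h_l^\pm\le f$ give $|z_r|\le|\lambda|+|t|^r$ and

$$|z_l|\le|\lambda|+2w^2+|t||z_{l-1}|+2^{l-r-1}|t|^l\qquad(l>r).$$

For $|t|\le\frac12$, induction yields

$$|z_l|\le2|\lambda|+4w^2+2^{l-r}|t|^l\qquad(r\le l\le s+2).\tag{3.4}$$

Hence $|\hat z|=O(|\lambda|+w^2+|t|^s)$, and so $R_j^\pm=o(|\lambda|+|w|+\sigma)$. The inequalities $f_j^\pm\le f$, together with (3.3), now give

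$$\lambda\ge|w|+\tfrac12\sigma-\tfrac14\big(|\lambda|+|w|+\sigma\big).$$

Therefore $\lambda\ge0$ and $|w|+\sigma\le5\lambda$. If $\lambda=0$, then $t,u,w$ vanish, and so does $z$ by (3.4). For $x\neq0$ we conclude that

$$\lambda>0,\qquad w^2=o(\lambda),\qquad R_j^\pm=o(\lambda).\tag{3.5}$$

Suppose $h_l^+$ and $h_l^-$ are both active, and average them. If $l=r$, we get $\lambda=-t^r$. If $l>r$, then (3.4) gives

$$\lambda\le|t|(2\lambda+4w^2)+2^{l-r-1}\big(|t|^l-t^l\big).$$

Either $t\ge0$, or else $|t|\le\lambda$ because $h_0\le f$. In every case $\lambda\le o(\lambda)$, which contradicts (3.5). This proves (A).

Suppose $f_i^+$ and $f_j^-$ are both active. Averaging gives $\lambda\le\sigma+o(\lambda)$, so $\sigma>0$ and all the $R_k^\pm$ are $o(\sigma)$. Comparing each of the two pieces with the others of the same sign, we obtain

$$b_k+\chi_k\ge\max_{k'}(b_{k'}+\chi_{k'})-o(\sigma)\quad\text{for }k=i,j.$$

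Let $A=\Phi(u/t)$ if $t\ne0$, and $A=\phi(u)$ if $t=0$. If $k$ is inner, then $\chi_k>0$ by (3.3), and (2.5) gives $\|A_k-A\|<\frac12$. If $k$ is outer, then

$$q_k(u)\ge\max\{q(u),t^2\}-o(t^2+|u|^2).$$

This forces $|u|\ge\frac12|t|$ and $u\ne0$, so that $A=\phi(u)$. Then (2.4) gives $\|A_k-A\|<\frac12$ again. This proves (B).

Now choose $\delta$ so small that, on the ball $|x|\le\delta$, we have $f\ge\frac18|x|^2$, claims (A) and (B) hold away from the origin, and the Hessian of each piece is within $\frac18$ of its value at the origin. Any $x\in M_\delta(v)$ satisfies $|x|\le8|v|$. In particular $M_\delta(0)=\{0\}$, and $v\in\partial f(x)$ when $v$ is small. Write $L_y$ for the convex combination of the pieces with weights $y$. We assert that for all small $v$,

$$0\ne x\in M_\delta(v),\quad y\in Y(x,v)\quad\Longrightarrow\quad\nabla^2L_y(0)\succeq\tfrac38I.\tag{3.6}$$

Otherwise there are counterexamples $(v^k,x^k,y^k)$ with $v^k\to0$ and $y^k\to y\in Y(0,0)$. Every piece with positive weight in $y$ is active at $x^k$ for large $k$. The equation $\nabla L_y(0)=0$ gives weight zero to $h_0$ and equal weights to $h_l^+$ and $h_l^-$. By (A), these weights are also zero. The weights $y_j^\pm$ of the $f_j^\pm$ then satisfy $\sum y_i^+=\sum y_j^-=\frac12$, so

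$$L_y=\sum_{i,j}4y_i^+y_j^-\cdot\tfrac12(f_i^++f_j^-).$$

By (B) and (3.2), $\nabla^2L_y(0)\succeq\frac12I$. This contradicts the choice of the $y^k$.

In the situation of (3.6), $\nabla^2L_y\succeq\frac14I$ throughout the ball. Therefore

$$f(x')\ge L_y(x')\ge f(x)+\langle v,x'-x\rangle+\tfrac18|x'-x|^2\quad\text{for }|x'|\le\delta.$$

Let $v,v'$ be small, and let $x\in M_\delta(v)$ and $x'\in M_\delta(v')$ be distinct. By symmetry we may assume $x\ne0$. Adding the last inequality to $f(x)\ge f(x')+\langle v',x-x'\rangle$ gives $|x'-x|\le8|v'-v|$. Thus (T) holds.

*Proof that (c) implies (a).* Take any $\mathcal C^r$ realization with property (D). Call the following pairs of pieces *forbidden*:

$$\{h_l^+,h_l^-\}\ \text{ with }l>r,\qquad\{f_i^+,f_j^-\}\ \text{ with }\|A_i-A_j\|>4.$$

*Step 1: near the origin, the set of active pieces is never equal to a forbidden pair.* The gradients of a forbidden pair at the origin are $\pm a$ with $a\ne0$. The average of its Hessians there is negative on some $\xi\perp a$. For the first type of pair take the $w$-direction, and for the second take a $\hat z$-direction supplied by (2.2).

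Suppose exactly this pair is active at points $x^k\to0$, and let $v^k\to0$ be the average of its gradients at $x^k$. For large $k$, the set $Y(x^k,v^k)$ consists of the single vector with weights $\frac12,\frac12$. The cone $\Xi(x^k,v^k)$ is the hyperplane orthogonal to the difference of the two gradients. The projections $\xi^k$ of $\xi$ on these hyperplanes converge to $\xi$. By (1.1), $f''_{x^k,v^k}(\xi^k)<0$ for large $k$, contrary to (D).

*Step 2: a disk on which opposite signs are tied.* From now on, $o$ and $O$ refer to $t\searrow0$, uniformly over the points

$$x=(t,t\eta,\omega),\qquad|\eta|\le2,\quad\omega=(w,z),\quad|\omega|\le t.$$

At these points each piece differs from its polynomial by $o(t^r)$, and their gradients differ by $o(t)$. Let $F^\pm=\max_jf_j^\pm$, and for fixed $t$ and $\eta$ define

$$\Theta(\omega)=\omega-\tfrac12\big(F^+-F^-,\ h_r^+-h_r^-,\ \dots,\ h_{s+2}^+-h_{s+2}^-\big)(t,t\eta,\omega).$$

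The functions $f_j^\pm\mp w$ and $h_l^\pm\mp z_l$ have gradients $O(t)$, so $\Theta$ has Lipschitz constant $O(t)$. Also $\Theta(0)=o(t^r)$. For small $t$, $\Theta$ is therefore a contraction of the ball $|\omega|\le t$ into itself. Its fixed point $\omega(\eta)$ is $o(t^r)$ and depends continuously on $\eta$.

At $x(\eta)=(t,t\eta,\omega(\eta))$ we have $F^+=F^-$ and $h_l^+=h_l^-$ for all $l$. Moreover,

$$f_j^\pm-G=b_j+o(t^r),\qquad h_r^\pm-G=-t^r+o(t^r),\qquad h_0-G=-t+o(t^r).\tag{3.7}$$

Since $b_j=0$ for inner $j$, the pieces $h_r^\pm$ and $h_0$ are inactive at $x(\eta)$.

*Step 3: for small $t$, no $h_l^\pm$ is active at $x(\eta)$.* Otherwise take the least such $l$. Then $l>r$ and both signs are active. Let $d_\theta$ have $z_{l-1}$-component 1, $z_l$-component $\theta$, and all other components zero, where $|\theta|\le\frac12$.

The derivative of $h_l^\pm-G$ at $x(\eta)$ in the direction $d_\theta$ is $\pm\theta+t+o(t)$. Any other active piece $\varphi$ is an $f_j^\pm$, or an $h_k^\pm$ with $k>l$. For these the derivative of $\varphi-G$ is at most $\frac12t+o(t)$. So Lemma 4 applies with $\psi=\frac12(h_l^++h_l^-)$, and its conclusion contradicts Step 1.

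*Step 4: if $f_i^+$ and $f_j^-$ are active at $x(\eta)$, then $\|A_i-A_j\|\le4$.* This time let $d_\theta$ have $\hat z$-component $(i,j,1)$, $w$-component $\theta$, and all other components zero. The derivatives of $f_k^+-G$ and $f_k^--G$ in this direction are

$$\theta+\kappa t\big[i^2-(k-i)^2\big]+o(t)\qquad\text{and}\qquad-\theta+\kappa t\big[j^2-(k-j)^2\big]+o(t).$$

For small $t$, the first is strictly largest at $k=i$ and the second at $k=j$. The derivative of $f_i^+-f_j^-$ is $2\theta+O(t)$. By Steps 2 and 3, no pieces of other types are active. Hence Lemma 4 applies to $f_i^+$ and $f_j^-$, and by Step 1 this pair is not forbidden.

*Step 5: the loop is fillable.* Fix a small $t$, and let $C_i$ be the set of $\eta$ in the disk $|\eta|\le2$ for which $f_i^+$ is active at $x(\eta)$. These sets are closed, and they cover the disk because $f=F^+=F^-$ at $x(\eta)$. If $\eta\in C_i\cap C_k$, some $f_j^-$ is also active at $x(\eta)$, and Step 4 gives $\|A_i-A_k\|\le8$.

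On the boundary circle, $\beta=t^2(q(\eta)-1)\ge t^2$. For $\eta\in C_i$ on that circle, (3.7) gives $b_i\ge\beta-o(t^2)$. Thus $i$ is outer and $q_i(\eta)\ge q(\eta)-o(1)$. By (2.4) and Lemma 2(b), $\gamma$ is fillable.

Finally, for the polynomials (3.1) themselves we have $x(0)=(t,0,0,0)$, and $Q_{r+1}^\pm$ are active there. By Step 3, this realization cannot have property (D). □

By a *necessary test* for a property we mean an algorithm, not required to halt on every input, that rejects data only if no $\mathcal C^s$ realization has the property.

**Corollary 1.** *Let $2\le r\le s<\infty$, and choose one of the properties (T), (U), (D). For data of order $r$ on $\mathbb R^{7+s-r}$, with any finite number of pieces:*

(a) *no algorithm decides whether some $\mathcal C^s$ realization has the property;*

(b) *no algorithm decides whether the data settle the property, in the sense that all $\mathcal C^s$ realizations have it or none does;*

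(c) *every necessary test fails to reject infinitely many lists of data for which no $\mathcal C^s$ realization has the property.*

**Proof.** By Theorem 2 and Lemma 3, some $\mathcal C^s$ realization of (3.1) has the property exactly when $\gamma$ is fillable, and one realization always lacks it. Lemma 1 gives (a) and (b). A test missing only finitely many lists could be amended to reject these too. It would then yield an enumeration of the nonfillable loops. □

For a nonlinear program, tilt stability means property (T) for the objective plus the indicator of the feasible set, the function in [1, Example 3]. The data are now the Taylor polynomials of the objective and the constraints.

**Corollary 2.** *Let $2\le r\le s<\infty$. The conclusions of Corollary 1 hold for tilt stability of inequality-constrained $\mathcal C^s$ programs in $8+s-r$ variables that satisfy the Mangasarian–Fromovitz constraint qualification at the origin, with data of order $r$.*

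**Proof.** List the polynomials (3.1) as $P_1,\dots,P_m$, and take the data of the program

$$\text{minimize }\alpha\quad\text{subject to}\quad P_i(x)-\alpha\le0\quad(i=1,\dots,m).$$

The $\alpha$-direction verifies the constraint qualification for every realization.

If $\gamma$ is fillable, replace the $P_i$ by the pieces of a realization with property (T). For a small tilt $(v,\theta)$, the unique minimizer in the ball of radius $\delta$ is $(x,f(x))$ with $x=M_\delta(v/(1-\theta))$. This is Lipschitz continuous in $(v,\theta)$, so the program is tilt-stable.

Conversely, consider a tilt-stable realization with objective $\psi_0$ and constraints $\psi_i\le0$. By the implicit function theorem, the constraints near the origin read $\alpha\ge\alpha_i(x)$, where $\alpha_i$ is $\mathcal C^s$ and $\alpha_i=P_i+o(|x|^r)$. The functions $f_i(x)=\psi_0(x,\alpha_i(x))$ form a realization of (3.1). Since $\psi_0$ increases in $\alpha$, their max $f(x)$ is the least objective value among nearby feasible points with first component $x$. It is attained at $(x,\max_i\alpha_i(x))$.

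Fix a small $\delta'>0$. For small $v$, the program's unique minimizer under the tilt $(v,0)$ lies near the origin. Hence for every $x\in M_{\delta'}(v)$ the point $(x,\max_i\alpha_i(x))$ is at least as good, and must coincide with it. So $f$ has property (U), and $\gamma$ is fillable.

The same argument shows that the polynomial program itself is never tilt-stable. The proof of Corollary 1 now applies. □

## 4. Comparison with Other Work

The remarks in [1, Section 3] concern the difficulty of computing $S(x,v,\xi)$. For fully specified rational polynomials, both this collection and tilt stability can be determined in principle by Tarski's theorem. The undecidability found here comes from the unspecified higher-order terms, on which the proto-derivative (1.1) does not depend.

In the spirit of Arnold's treatment of local problems [7], second-order data fall into three classes: those that guarantee tilt stability, those that exclude it, and those that leave it open. Gfrerer and Mordukhovich [4] essentially describe the first class. They prove their sufficient condition sharp by modifying a program without changing its first and second derivatives, an idea also used in Proposition 1. They show by example that the third class is nonempty under the Mangasarian–Fromovitz constraint qualification. That example is compatible with an explicit description of all three classes. Corollary 2 shows that no algorithm separates the second class from the third, and that this persists for derivatives of any fixed finite order.

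Pointbased characterizations do exist under additional hypotheses. These include 2-regularity and constant rank [4], and relaxed constant rank [8]; see [9] for pointbased conditions in composite optimization. Corollary 2 limits any algorithmic necessary condition that dispenses with such hypotheses. It does not conflict with the characterization by Chieu, Hien and Nghia [10, Theorem 3.3], which uses graphical derivatives of $\partial f$ throughout a neighborhood.

Deriving undecidability from homotopy problems is an established method. Franek and Krčál [11] used it for the question whether every continuous mapping within a prescribed distance of a piecewise linear one has a zero. Gafni and Koutsoupias [12] reduced the contractibility of loops to a labeling problem in distributed computing, and Lemma 2 is a standard nerve argument in the same vein. Noncomputable degree bounds, like the one after Theorem 1, appear in the work of Nabutovsky [13]. The new ingredient here is the system (3.1), in which positive semidefiniteness of the proto-derivatives enforces the labeling rules for every choice of higher-order terms.

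Theorem 1 covers polynomial realizations, but the tilt-stable realizations constructed in Theorem 2 have only finite smoothness. We do not know whether Corollary 1 holds for $\mathcal C^\infty$ or analytic realizations, and we do not claim that the dimensions three and seven are least possible.

## References

1. R. A. Poliquin and R. T. Rockafellar, "Proto-derivative formulas for basic subgradient mappings in mathematical programming," Set-Valued Anal. **2** (1994), 275–290.
2. A. Auslender and R. Cominetti, "A comparative study of multifunction differentiability with applications in mathematical programming," Math. Oper. Res. **16** (1991), 240–258.
3. R. A. Poliquin and R. T. Rockafellar, "Tilt stability of a local minimum," SIAM J. Optim. **8** (1998), 287–299.
4. H. Gfrerer and B. S. Mordukhovich, "Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions," SIAM J. Optim. **25** (2015), 2081–2119.
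5. J. J. Rotman, *An Introduction to the Theory of Groups*, 4th ed., Springer, 1995.
6. A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, 1951.
7. V. I. Arnold, "Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations," Funct. Anal. Appl. **4** (1970), 173–180.
8. N. H. Chieu, N. T. Q. Trang and N. T. H. Yen, "Tilt stability for nonlinear programs under relaxed constant rank constraint qualification," arXiv:2508.06927, 2025.
9. B. S. Mordukhovich, P. Tang and C. Wang, "Second-order characterizations of tilt stability in composite optimization," arXiv:2507.11253, 2025.
10. N. H. Chieu, L. V. Hien and T. T. A. Nghia, "Characterization of tilt stability via subgradient graphical derivative with applications to nonlinear programming," SIAM J. Optim. **28** (2018), 2246–2273.
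11. P. Franek and M. Krčál, "Robust satisfiability of systems of equations," J. ACM **62** (2015), Article 26.
12. E. Gafni and E. Koutsoupias, "Three-processor tasks are undecidable," SIAM J. Comput. **28** (1999), 970–983.
13. A. Nabutovsky, "Nonrecursive functions in real algebraic geometry," Bull. Amer. Math. Soc. **20** (1989), 61–65.
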